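# Stability rates for solutions of multistage stochastic linear programs with uniform data: Hölder up to three stages, iterated logarithms at four

Claude

*Autonomous unpublished manuscript*

We study how far the optimal decision processes of a linear multistage stochastic program can move when the data are perturbed by $\delta$ in $L_1$. The programs have bounded polyhedral constraints, fixed and relatively complete recourse, and random technology matrices. The unperturbed data are independent and uniformly distributed; certain semialgebraic functions of such variables are also admitted. No growth or uniqueness condition is imposed. With at most three stages, the solution set is always Hölder upper semicontinuous in norm. With four stages, the rate $1/\log_k(1/\delta)$ holds for some $k$, where $\log_k$ is the $k$-fold logarithm. For every $k$ there is a four-stage program with $7k+3$ variables whose first-stage solution has exactly this rate. The upper estimates rest on a Łojasiewicz inequality for nonanticipative processes, valid for any number of stages. For five or more stages the lower bounds persist, but no general upper rate for solutions is proved.

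**Keywords:** Multistage stochastic programs, quantitative stability, random technology matrices, error bounds, o-minimal structures.

## 1. Introduction

In a multistage stochastic program, a data process $\xi=(\xi_2,\dots,\xi_T)$ on a probability space $(\Omega,\Sigma,\mu)$ is revealed step by step, and each decision may use only what is already known. We describe this knowledge by $\sigma$-algebras $\{\emptyset,\Omega\}=\Sigma_1\subseteq\dots\subseteq\Sigma_T\subseteq\Sigma$ and write $x^t:=(x_1,\dots,x_t)$. The model is that of Fiedler and Römisch [7], with a deterministic first stage:

$$\text{Minimize } f(x):=E[f_0(x_1,\dots,x_T)]\ \text{ subject to} \tag{1.1}$$

$$\begin{aligned}&x_t\in C_t,\quad x_t\ \ \Sigma_t\text{-measurable} &&(t=1,\dots,T),\\ &A_tx_t=g_t(x^{t-1},\xi_t)\quad\mu\text{-a.s.} &&(t=2,\dots,T).\end{aligned}\tag{1.2}$$

The matrices $A_t$ are fixed, and $g_t$ is affine in each of its two arguments separately. Thus both the right-hand sides and the technology matrices may be random.

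Under convexity, relatively complete recourse and a boundedness condition, the result of [7] is that the optimal value is locally Lipschitz in the data and that the set of optimal decision processes is weakly upper semicontinuous. The theory for optimal values has since been extended to perturbations of the filtration [9, 12, 13]. For weak convergence of solutions and for approximate solutions see [8], and for a related model see [20].

Rates for exact solutions are usually deduced from a growth condition on the objective [16, 18]. Such a condition has been verified for classes of two-stage models with random right-hand sides [17]. To our knowledge, it has not been decided whether a multistage model with random technology matrices must satisfy any explicit growth condition, even if its random variables are independent and uniform. Yet the rate determines what an approximation scheme or a sample can tell us about optimal decisions.

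We show that the answer changes between three and four stages. Let the $C_t$ be polytopes, $f_0$ linear, the recourse relatively complete, and the data independent and uniform on $[0,1]$. As in [7], the filtration is kept fixed and the perturbation may be any adapted integrable process that retains relatively complete recourse. Let $\delta$ be its $L_1$-distance from $\xi$, and let $\exp_k$ and $\log_k$ denote the $k$-fold iterates of $\exp$ and $\log$.

- For $T\le3$, every perturbed optimal decision process lies within $c\delta^\alpha$ of the original solution set in $L_1$, with $c,\alpha>0$ depending on the program (theorem 3.1).
- For $T=4$, the same holds for small $\delta$ with the bound $1/\log_k(1/\delta)$, for some $k$ depending on the program (theorem 3.1).
- For $T=4$, every $k$ is needed, even when the solution is unique (theorem 3.2).

For instance, we exhibit a program with 24 variables, six uniform random variables and integer coefficients of modulus at most two, in which a perturbation smaller than $10^{-700}$ moves the unique first-stage solution by at least $1/6$. In the family to which it belongs, the sample size needed to estimate the solution to fixed accuracy is a tower of exponentials whose height is proportional to the number of variables (corollary 3.3).

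The upper estimates use o-minimal geometry. The definability of parameter integrals [2, 3] has been applied to one-stage stochastic optimization, for example in [1], and finite-dimensional Łojasiewicz inequalities are classical [6]. Two further steps are needed here. One is an inequality of this type in the space of nonanticipative processes. The other is a way around the outermost expectation, which need not preserve definability.

Section 2 supplies these two steps. Section 3 contains the stability theorem and the examples. It ends with an estimate for feasible sets that holds for all $T$ without a recourse assumption, and with a remark on discrete approximations.

## 2. An error bound for nonanticipative processes

We fix an o-minimal expansion of the real field; "definable" means definable in it with real parameters. The two cases of interest are the semialgebraic sets and the structure $\mathbb R_{\rm an,exp}$, which contains the semialgebraic sets, the restricted analytic functions and $\exp$. We use the following facts.

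**(F1)** First-order constructions, such as infima and suprema over definable sets, preserve definability. Definable sets and functions are Borel [4].

**(F2)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded [4, chapter 3].

**(F3)** A definable set-valued mapping with nonempty values has a definable selection [4, chapter 6].

**(F4)** A semialgebraic function on $(1,\infty)$ is eventually bounded by a power. The structure $\mathbb R_{\rm an,exp}$ is o-minimal, and a function on $(1,\infty)$ definable in it is eventually bounded by some $\exp_k$ [5, 6].

**(F5)** If $h(p,u)$ is bounded and semialgebraic, then $p\mapsto\int_{[0,1]^d}h(p,u)\,du$ is definable in $\mathbb R_{\rm an,exp}$ [2, 3].

A *modulus* is a bounded nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ with $\theta(0)=\theta(0+)=0$. Applying (F4) to $r\mapsto\inf\{t\ge1:\theta(1/t)\le1/r\}$ gives, for suitable $c,\alpha>0$ and $k\in\mathbb N$,

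$$\begin{aligned}\theta(s)&\le cs^\alpha\ \text{ for all }s&&\text{if $\theta$ is semialgebraic},\\ \theta(s)&\le 1/\log_k(1/s)\ \text{ for small }s>0&&\text{if $\theta$ is definable in }\mathbb R_{\rm an,exp}.\end{aligned}\tag{2.1}$$

Integration may lead out of a given structure. For nonnegative integrands, however, the integral can be enclosed between two definable functions. The argument is of a kind familiar from tame geometry (cf. [21]).

**LEMMA 2.1**

Let $U=[0,1]^d$ and let $h:\Pi\times U\to[0,1]$ be definable. Then there are a definable function $\rho:\Pi\to[0,1]$ and a constant $c\ge1$ such that

$$\rho(p)^{d+1}\le\int_Uh(p,u)\,du\le c\rho(p)\qquad(p\in\Pi).$$

*Proof*

For $d=0$ take $\rho=h$. Otherwise, let $\rho(p)$ be the supremum of those $r\in(0,1]$ for which $H_0:=\{u\in U:h(p,u)\ge r\}$ contains a translate of $[0,r]^d$, with $\sup\emptyset=0$. This function is definable and satisfies the left inequality.

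Let $\rho(p)<r\le1$ and put $H_i:=\{u:u+[0,r]e_i\subseteq H_{i-1}\}$ for $i=1,\dots,d$. Then $H_d=\emptyset$. By (F2), a line parallel to $e_i$ meets $H_{i-1}$ in at most $N$ intervals, where $N$ does not depend on the line or on $p,r,i$. In passing to $H_i$, each interval loses length at most $r$. By Fubini's theorem, $H_0$ has volume at most $dNr$, so the integral is at most $(1+dN)r$. Now let $r\downarrow\rho(p)$. The case $\rho(p)=1$ is trivial. □

Let $\Sigma_0:=\{\emptyset,\Omega\}$, $U_t:=[0,1]^{d_t}$ with $d_t\ge0$, and $U:=\times_{t=1}^TU_t$. We call $\zeta=(\zeta_1,\dots,\zeta_T)$ an *innovation process* if each $\zeta_t$ is $\Sigma_t$-measurable, uniformly distributed on $U_t$ and independent of $\Sigma_{t-1}$. For bounded Borel $H$ and $\Sigma_{t-1}$-measurable $Y$ we then have

$$E[H(Y,\zeta_t)]=E\Big[\int_{U_t}H(Y,u_t)\,du_t\Big].\tag{2.2}$$

We write $|\cdot|$ for the Euclidean norm, $\|x\|:=E|x|$, and $d(x,Z):=\inf_{z\in Z}\|x-z\|$.

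**PROPOSITION 2.2**

Let $\zeta$ be an innovation process, let $K_t\subseteq\mathbb R^{n_t}$ be nonempty, compact and definable, and put $K:=\times_{t=1}^TK_t$. Let $h:K\times U\to[0,\infty)$ be bounded, definable, and lower semicontinuous in its first argument. Denote by $\mathcal N$ the set of adapted processes with values in $K$, and assume that

$$Z:=\{z\in\mathcal N:h(z,\zeta)=0\ \ \mu\text{-a.s.}\}$$

is nonempty. Then there is a definable modulus $\theta$, depending only on $h$ and its domain, such that

$$d(x,Z)\le\theta\big(E[h(x,\zeta)]\big)\qquad\text{for all }x\in\mathcal N.$$

*Proof*

After scaling, we may assume $h\le1$ and $\operatorname{diam}K\le1$.

*Step 1: the induced constraints.* We define functions $h_t(x^t,u^t)$ with values in $[0,1]$ backwards, starting from $h_T:=h$. Given $h_t$, put

$$m_t(x^{t-1},u^t):=\inf_{x_t\in K_t}h_t(x^t,u^t).$$

Apply lemma 2.1 to $m_t$ with integration variable $u_t$, and set $h_{t-1}:=\rho^{d_t+1}$. Then $h_{t-1}$ is definable and

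$$h_{t-1}\le\int_{U_t}m_t\,du_t\le c\,h_{t-1}^{1/(d_t+1)}.\tag{2.3}$$

By (2.2) and (2.3), every $x\in\mathcal N$ satisfies

$$h_0\le E[h_1(x^1,\zeta^1)]\le\dots\le E[h_T(x,\zeta)].\tag{2.4}$$

Since $Z\ne\emptyset$, the constant $h_0$ is zero.

We claim that, for each fixed $u^t$,

$$x^t_n\to z^t\ \text{ and }\ h_t(x_n^t,u^t)\to0\quad\text{imply}\quad h_t(z^t,u^t)=0.\tag{2.5}$$

For $t=T$ this follows from lower semicontinuity. Assume it for $t$, and let $x_n^{t-1}\to z^{t-1}$ with $h_{t-1}(x_n^{t-1},u^{t-1})\to0$. By (2.3), along a subsequence we have $m_t(x_n^{t-1},u^t)\to0$ for almost every $u_t$. For such a $u_t$, choose $x_{t,n}\in K_t$ with $h_t(x_n^t,u^t)\to0$. By (2.5), any cluster point of $(x_{t,n})$ belongs to

$$Z_t(z^{t-1},u^t):=\{z_t\in K_t:h_t(z^t,u^t)=0\}.$$

Hence $m_t(z^{t-1},u^t)=0$ for almost every $u_t$, and (2.3) gives (2.5) for $t-1$. The same argument with constant sequences shows that

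$$h_{t-1}(z^{t-1},u^{t-1})=0\quad\text{implies}\quad Z_t(z^{t-1},u^t)\ne\emptyset\ \text{ for almost every }u_t.\tag{2.6}$$

*Step 2: the cost of following an approximate zero by an exact one.* For $\epsilon\in(0,1]$ we define functions $D_t(x^t,z^t,u^t,\epsilon)$ with values in $[0,1]$, starting from $D_T:=|x-z|$. Given $D_t$, put

$$S_t(x^{t-1},z^{t-1},u^t,\epsilon):=\sup_{\substack{x_t\in K_t\\ h_t(x^t,u^t)\le\epsilon}}\ \inf_{z_t\in Z_t(z^{t-1},u^t)}D_t(x^t,z^t,u^t,\epsilon),$$

where $\sup\emptyset=0$ and $\inf\emptyset=1$. Apply lemma 2.1 to $S_t$ and set $D_{t-1}:=\min\{1,c\rho\}$. These functions are definable, and

$$\int_{U_t}S_t\,du_t\le D_{t-1}\le c\Big(\int_{U_t}S_t\,du_t\Big)^{1/(d_t+1)}.\tag{2.7}$$

We claim that, for fixed $z^t$ and $u^t$,

$$x_n^t\to z^t\ \text{ and }\ \epsilon_n\to0\quad\text{imply}\quad D_t(x_n^t,z^t,u^t,\epsilon_n)\to0.\tag{2.8}$$

This is clear for $t=T$. Assume it for $t$, let $x_n^{t-1}\to z^{t-1}$ and $\epsilon_n\to0$, and fix $u^t$. Suppose that $S_t(x_n^{t-1},z^{t-1},u^t,\epsilon_n)>\gamma>0$ along a subsequence. Then there are points $x_{t,n}$ with $h_t(x^t_n,u^t)\le\epsilon_n$ at which the inner infimum exceeds $\gamma$. Along a further subsequence they converge to some $z_t$, which lies in $Z_t(z^{t-1},u^t)$ by (2.5). Therefore $D_t(x_n^t,z^t,u^t,\epsilon_n)>\gamma$ along that subsequence, contrary to (2.8).

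Thus $S_t\to0$ for every $u_t$. Dominated convergence and (2.7) give (2.8) for $t-1$. At $t=0$ we obtain a definable function $D_0(\epsilon)$ of one variable with $D_0(0+)=0$.

*Step 3: construction of a nearby zero.* Fix $x\in\mathcal N$ and $\epsilon\in(0,1]$. We construct $z_1,\dots,z_T$ in this order. If $Z_t(z^{t-1},\zeta^t)$ is nonempty, let $z_t$ be a point of it at which $D_t(x^t,z^t,\zeta^t,\epsilon)$ is within $\epsilon$ of its infimum over that set. Otherwise let $z_t$ be a fixed point of $K_t$. By (F3), $z_t$ can be taken to be a definable function of $(x^t,z^{t-1},\zeta^t)$. Hence $z\in\mathcal N$. Starting from $h_0=0$, (2.6) and (2.2) show inductively that $h_t(z^t,\zeta^t)=0$ almost surely. So $z\in Z$.

Let $\Omega_t$ be the event that $h_i(x^i,\zeta^i)\le\epsilon$ for all $i\le t$. Along the processes $x,z,\zeta$ we have $D_t\le S_t+\epsilon$ almost surely on $\Omega_t$. By (2.2) and (2.7),

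$$E[1_{\Omega_t}D_t]\le E[1_{\Omega_{t-1}}S_t]+\epsilon\le E[1_{\Omega_{t-1}}D_{t-1}]+\epsilon.$$

Put $s:=E[h(x,\zeta)]$. Markov's inequality and (2.4) give $\mu(\Omega\setminus\Omega_T)\le Ts/\epsilon$. Consequently,

$$\|x-z\|\le D_0(\epsilon)+T\epsilon+Ts/\epsilon.$$

If $s=0$, then $x\in Z$. Otherwise take $\epsilon=\sqrt s$. The assertion follows with

$$\theta(s):=\sup\{D_0(\epsilon)+2T\epsilon:\ 0<\epsilon\le\min(1,\sqrt s)\}.\qquad\square$$

*Remark 2.3*

In [7], decisions are corrected one stage at a time by means of Hoffman's theorem. This is possible because the constraint set of each stage is Lipschitz in the earlier decisions. The sets $Z_t(z^{t-1},u^t)$ above need not even be lower semicontinuous in $z^{t-1}$, so the nearest admissible point at one stage may be a bad choice for the next. The functions $D_t$ provide the necessary look-ahead. No convexity is used.

To apply proposition 2.2 to solution sets, we must write the optimality gap as the expectation of a nonnegative definable function. The next lemma does this for the first stage. It says that the multiplier for nonanticipativity (cf. [15]) can be chosen definable, although the objective itself need not be. The induction over faces adapts a classical argument on integrals of set-valued mappings (cf. [11]).

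**LEMMA 2.4**

Let $C\subseteq\mathbb R^n$ be nonempty, compact, convex and definable. Let $V:C\times[0,1]^d\to\mathbb R$ be bounded and definable, and let $V(\cdot,u)$ be convex and $\Lambda$-Lipschitz for every $u$. Put $F(x):=\int V(x,u)\,du$. Then there is a bounded definable function $b\ge0$ on $C\times[0,1]^d$, continuous in $x$, such that

$$\int b(x,u)\,du=F(x)-\min_CF\qquad(x\in C).$$

*Proof*

Let $\Gamma$ be a uniformly bounded definable mapping on $[0,1]^d$ with nonempty compact convex values in $\mathbb R^n$. Let $I(\Gamma)$ be the set of integrals of its definable selections. By (F3), this convex set is nonempty and

$$\sup_{p\in I(\Gamma)}\langle e,p\rangle=\int\max_{q\in\Gamma(u)}\langle e,q\rangle\,du\qquad(e\in\mathbb R^n).\tag{2.9}$$

We show by induction on its dimension that $I(\Gamma)$ is closed. Dimension zero is trivial. Suppose that $p$ lies in the closure of $I(\Gamma)$ but not in $I(\Gamma)$. Then $p$ is a relative boundary point. Hence some $\langle e,\cdot\rangle$ is nonconstant on $I(\Gamma)$ and has supremum $\langle e,p\rangle$ there. Let $\Gamma_e(u)$ be the face of $\Gamma(u)$ on which $\langle e,\cdot\rangle$ is maximal.

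Take definable selections $\pi_j$ of $\Gamma$ with $\int\pi_j\to p$. By (2.9), the nonnegative functions $\max_{\Gamma(u)}\langle e,\cdot\rangle-\langle e,\pi_j(u)\rangle$ tend to zero in $L_1$, hence almost everywhere along a subsequence. By compactness of $\Gamma(u)$, the distance from $\pi_j(u)$ to $\Gamma_e(u)$ then tends to zero almost everywhere. The projections of $\pi_j$ onto $\Gamma_e$ are therefore definable selections of $\Gamma_e$ whose integrals tend to $p$. The set $I(\Gamma_e)\subseteq I(\Gamma)$ has smaller dimension, so it is closed and contains $p$. This is a contradiction.

Now extend $V$ to all $x\in\mathbb R^n$ by $\min_{y\in C}\{V(y,u)+\Lambda|x-y|\}$. The extension is definable, convex and $\Lambda$-Lipschitz in $x$, and it does not increase when $x$ is projected onto $C$. A minimizer $x^*$ of $F$ on $C$ thus minimizes the extended $F$ on $\mathbb R^n$.

For $\Gamma(u):=\partial_xV(x^*,u)$, the right-hand side of (2.9) equals the directional derivative $F'(x^*;e)\ge0$. Since $I(\Gamma)$ is closed and convex, it contains $0$. Choose a definable selection $\pi$ of $\Gamma$ with $\int\pi=0$, and put

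$$b(x,u):=V(x,u)-V(x^*,u)-\langle\pi(u),x-x^*\rangle.\qquad\square$$

## 3. Rates of stability for multistage stochastic programs

We return to (1.1)–(1.2), put $C:=\times_{t=1}^TC_t$, and consider the following assumptions.

**(A1)** Each $C_t$ is a nonempty convex polytope. The function $f_0$ is convex, Lipschitz and semialgebraic on $C$.

**(A2)** There are an innovation process $\zeta$ with $d_1=0$ and bounded semialgebraic functions $G_t$ such that $\xi_t=G_t(\zeta^t)$ for $t=2,\dots,T$.

**(A3)** For $t=2,\dots,T$, all $u^t$ and all $x^{t-1}\in C_1\times\dots\times C_{t-1}$, we have $g_t(x^{t-1},G_t(u^t))\in A_t(C_t)$.

**(A4)** The function $f_0$ is a maximum of finitely many affine functions, and $G_T$ is affine in $u_T$ for each fixed $u^{T-1}$.

A linear program with independent uniform data satisfies (A2) and (A4) with $\xi_t=\zeta_t$. Interstage dependence is permitted by (A2). Condition (A3) is the relatively complete recourse of [7]. The boundedness of the $C_t$ takes the place of the level set condition used there.

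Let $P$ be the set of adapted integrable processes $\eta$ such that, almost surely, $g_t(x^{t-1},\eta_t)\in A_t(C_t)$ for all $t$ and $x^{t-1}$ as in (A3). These perturbations need not be semialgebraic, bounded or continuously distributed.

For data $\eta$, we denote the feasible set by $M(\eta)$ and the optimal value by $\varphi(\eta)$, and put

$$\psi_\epsilon(\eta):=\{x\in M(\eta):f(x)\le\varphi(\eta)+\epsilon\},\qquad\psi(\eta):=\psi_0(\eta).$$

The excess of a set $A$ over a set $B$ is $\Delta(A,B):=\sup_{x\in A}d(x,B)$.

**THEOREM 3.1**

Suppose (A1)–(A3). Put $T^*:=3$ if (A4) holds, and $T^*:=2$ otherwise. Then $\psi(\eta)\ne\emptyset$ for all $\eta\in P$, and the following statements hold.

(i) If $T\le T^*$, there are $c,\alpha>0$ such that

$$\Delta(\psi_\epsilon(\eta),\psi(\xi))\le c\,(\epsilon+\|\eta-\xi\|)^\alpha\qquad\text{for all }\eta\in P,\ \epsilon\ge0.$$

(ii) If $T=T^*+1$, there are $k\in\mathbb N$ and $\delta_0>0$ such that, for $0<\delta\le\delta_0$,

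$$\Delta(\psi_\epsilon(\eta),\psi(\xi))\le\frac1{\log_k(1/\delta)}\qquad\text{whenever }\eta\in P,\ \epsilon\ge0,\ \epsilon+\|\eta-\xi\|\le\delta.$$

The constants depend only on $f_0$ and the $C_t,A_t,g_t,G_t$, and not on the filtered probability space.

*Proof*

*Step 1: feasible sets.* This step follows the idea of [7]. By Hoffman's theorem [10], the mapping $B_t(y):=\{x_t\in C_t:A_tx_t=y\}$ is Lipschitz on $A_t(C_t)$ in the Hausdorff distance. Since $\xi$ and $C$ are bounded, all $x,\tilde x\in C$ satisfy

$$|g_t(x^{t-1},\xi_t)-g_t(\tilde x^{t-1},\eta_t)|\le c\big(|x^{t-1}-\tilde x^{t-1}|+|\xi_t-\eta_t|\big).\tag{3.1}$$

Given $\tilde x\in M(\eta)$, put $x_1:=\tilde x_1$ and let $x_t$ be the projection of $\tilde x_t$ onto $B_t(g_t(x^{t-1},\xi_t))$. This defines $x\in M(\xi)$. Induction on $t$ gives

$$\|x-\tilde x\|\le L\|\eta-\xi\|,\qquad|f(x)-f(\tilde x)|\le L\|\eta-\xi\|\tag{3.2}$$

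for some constant $L\ge1$. For $\eta\in P$, the same construction leads from $M(\xi)$ to $M(\eta)$, again with (3.2). Applied to a constant process in $C$, it also shows that both sets are nonempty. Hence

$$|\varphi(\eta)-\varphi(\xi)|\le L\|\eta-\xi\|.\tag{3.3}$$

The set $M(\eta)$ is bounded, closed and convex in $L_2$, and $f$ is convex and continuous on it. Therefore $\psi(\eta)\neq\emptyset$.

*Step 2: the cost-to-go functions.* Put $W_T(x,u):=f_0(x)$ and, for $t=T,\dots,2$,

$$\begin{aligned}V_t(x^{t-1},u^t)&:=\min\{W_t(x^t,u^t):x_t\in B_t(g_t(x^{t-1},G_t(u^t)))\},\\ W_{t-1}(x^{t-1},u^{t-1})&:=\int_{U_t}V_t(x^{t-1},u^t)\,du_t.\end{aligned}$$

By backward induction, using (A3) and the Lipschitz property of $B_t$, these functions are bounded, convex in the decisions, and Lipschitz in the decisions uniformly in $u$. If $W_t$ is definable, so is $V_t$.

We claim that $W_2,\dots,W_T$ are semialgebraic in case (i), and definable in $\mathbb R_{\rm an,exp}$ in case (ii). Without (A4), this follows at once from (A1) and (F5). Under (A4), it follows in the same way once $W_{T-1}$ is known to be semialgebraic.

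Assume therefore (A4). The function $(x^{T-1},y)\mapsto\min\{f_0(x):x_T\in B_T(y)\}$ is polyhedral [14, section 19]. Thus $V_T=\max_{j\le J}\ell_j(u_T)$, where each $\ell_j$ is affine in $u_T$ with coefficients that are semialgebraic in $(x^{T-1},u^{T-1})$. Let $R$ be one plus the sum of the moduli of all these coefficients. Then

$$W_{T-1}=R-\operatorname{vol}\{(u_T,\tau):u_T\in U_T,\ \ell_j(u_T)\le\tau\le R\ \text{ for all }j\}.$$

Split the coefficient space according to which subsystems of inequalities determine vertices of this polytope, and which inequalities are active at them. This gives finitely many semialgebraic pieces. On each piece the face lattice is constant and the vertices are given by Cramer's rule. Barycentric subdivision then expresses the volume as a fixed combination of moduli of determinants. So the volume is semialgebraic, and the claim is proved.

From now on we work with the semialgebraic sets in case (i) and with $\mathbb R_{\rm an,exp}$ in case (ii). The function $W_1$ need not be definable there.

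*Step 3: the optimality gap.* Apply lemma 2.4 to $V_2$ on $C_1\times U_2$, obtaining $b$. On $C\times U$ define

$$h(x,u):=b(x_1,u_2)+\sum_{t=2}^T\Big(|W_t(x^t,u^t)-V_t(x^{t-1},u^t)|+|A_tx_t-g_t(x^{t-1},G_t(u^t))|\Big).$$

This function is nonnegative, bounded, definable and continuous in $x$. Along any $x\in M(\xi)$, the constraint residuals vanish and $W_t\ge V_t$. Moreover, $E[V_t]=E[W_{t-1}]$ by (2.2). The sum therefore telescopes, and

$$E[h(x,\zeta)]=f(x)-\min_{C_1}W_1\ \ge\ W_1(x_1)-\min_{C_1}W_1\qquad(x\in M(\xi)).\tag{3.4}$$

Take a minimizer of $W_1$, followed by definable selections of minimizers in the definitions of the $V_t$. This gives a feasible process for which (3.4) vanishes. Hence $\varphi(\xi)=\min W_1$, and the set $Z$ of proposition 2.2 equals $\psi(\xi)$. That proposition yields a definable modulus $\theta$ with

$$d(x,\psi(\xi))\le\theta\big(f(x)-\varphi(\xi)\big)\qquad(x\in M(\xi)).\tag{3.5}$$

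*Step 4: conclusion.* Let $\tilde x\in\psi_\epsilon(\eta)$ and $\epsilon+\|\eta-\xi\|\le\delta$. Let $x\in M(\xi)$ be the process from step 1. By (3.2) and (3.3),

$$x_1=\tilde x_1,\qquad f(x)-\varphi(\xi)\le2L\delta.\tag{3.6}$$

By (3.5), $d(\tilde x,\psi(\xi))\le\min\{\operatorname{diam}C,\ L\delta+\theta(2L\delta)\}$. The right-hand side is a definable modulus in $\delta$, so (2.1) gives (i) and (ii). □

Since decisions are bounded, the estimates carry over to the $L_p$-norm of the decisions for $p<\infty$, with other values of the constants. The next result shows that (i) does not extend to four stages and that no fixed $k$ suffices in (ii).

**THEOREM 3.2**

For every $k\ge1$ there is a four-stage program satisfying (A1)–(A4), with linear objective, $7k+3$ variables and $C_1=[0,1]$, whose data are $k+3$ independent random variables uniform on $[0,1]$, and which has the following properties.

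(i) The optimal decision process is unique and has $x_1=0$. For $0<x_1\le1/3$,

$$\frac1{\exp_k\big(8k(k+4)/x_1\big)}\le W_1(x_1)-W_1(0)\le\frac{x_1}{2\exp_k(1/x_1-1)}.\tag{3.7}$$

(ii) Let $0<\delta\le1/\exp_k(2)$. Multiplying one specified random variable by $1-\delta$ gives a process $\eta^\delta\in P$ with $|\eta^\delta-\xi|\le\delta$, for which every optimal first-stage decision is at least $1/(3\log_k(1/\delta))$.

(iii) There is $c>0$ such that, for all small $\delta>0$ and all $\eta\in P$ with $\|\eta-\xi\|\le\delta$, every optimal first-stage decision for $\eta$ is at most $c/\log_k(1/\delta)$.

*Proof*

*The program.* The data are $\xi_2=(r,s_1,\dots,s_k)$, $\xi_3=v$ and $\xi_4=w$. Put $s_0:=\sigma_0:=1$, and let $i$ run through $1,\dots,k$.

| Stage | Variables | Equations |
|---|---|---|
| 1 | $x_1\in[0,1]$ | none |
| 2 | $y_i,\sigma_i\in[0,1]$, $a\in[0,k]$, $e\in[-1,1]$ | $\sigma_i=s_i$, $\ \sum_iy_i-a=s_kx_1$, $\ e=(2r-1)x_1$ |
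| 3 | $z_i\in[0,2]$ | $z_i=\sigma_i+v$ |
| 4 | $p_i,p_i',q_i,q_i'\in[0,2]$ | $p_i-p_i'=y_i-wz_i$, $\ q_i-q_i'=\sigma_k-y_i-w\sigma_{i-1}$ |

The objective is $E[e+\sum_i(p_i+q_i)]$. Conditions (A1)–(A4) hold by inspection.

At the last stage, $p_i$ and $q_i$ are optimally the positive parts of the right-hand sides. Fix $s\in(0,1]^k$ and put

$$Q_i(y):=E_{v,w}\big[(y-w(s_i+v))_++(s_k-y-ws_{i-1})_+\big]\qquad(0\le y\le1).$$

Since $E[e]=0$, we have $W_1(x_1)=\int V(x_1,s)\,ds$, where

$$V(x_1,s):=\min\Big\{\sum_iQ_i(y_i):\ y\in[0,1]^k,\ \sum_iy_i\ge s_kx_1\Big\}.$$

*The second-stage minimizers.* Write $\lambda(t):=\log(1+1/t)$. Differentiation gives

$$Q_i'(y)=\int_0^1\min\Big\{1,\frac y{s_i+v}\Big\}\,dv-\min\Big\{1,\frac{(s_k-y)_+}{s_{i-1}}\Big\}.\tag{3.8}$$

On $[0,1]$, the integral in (3.8) is strictly increasing and less than $1$. It is at most $y\lambda(s_i)$, with equality for $y\le s_i$. Also $|Q_i'|\le1$ and $Q_i'(0)<0<Q_i'(s_k)$.

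So $Q_i$ has a unique minimizer $y_i^*\in(0,s_k)$. At this point the two terms in (3.8) agree and are less than $1$, whence $(s_k-y_i^*)/s_{i-1}\le y_i^*\lambda(s_i)$. We obtain

$$y_i^*\ge\frac{s_k}{1+s_{i-1}\lambda(s_i)},\qquad\text{with equality if }s_k\le s_i.\tag{3.9}$$

*The upper bound in (3.7).* Replacing $y_1^*$ by $\max\{y_1^*,s_kx_1\}$ shows that

$$0\le V(x_1,s)-V(0,s)\le s_kx_1.$$

The difference vanishes unless $y_i^*<s_kx_1$ for every $i$. In that case, (3.9) gives

$$s_{i-1}\lambda(s_i)>n:=1/x_1-1\ge2\qquad(i=1,\dots,k).$$

Put $\tau_i:=1+1/s_i$, so that $\tau_i\le2/s_i$. Then $\log\tau_1>n$, and $\log\tau_i>2/s_{i-1}\ge\tau_{i-1}$ for $i\ge2$. Hence $\tau_k>\exp_k(n)$ and $s_k<2/\exp_k(n)$. Integrating the bound $s_kx_1$ over this range yields

$$W_1(x_1)-W_1(0)\le\frac{2x_1}{\exp_k(n)^2}\le\frac{x_1}{2\exp_k(n)}.$$

*The lower bound in (3.7).* This part is valid for all $x_1\in(0,1]$. Put

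$$N:=2k/x_1\ge2,\qquad\beta_0:=1,\qquad\beta_i:=\exp(-2N/\beta_{i-1}).$$

Then $\beta_i\le\beta_{i-1}/(2N)$. Let $s$ lie in the box $\times_i[\beta_i/2,\beta_i]$. There we have $s_k\le s_i$ and $s_{i-1}\lambda(s_i)\ge N$, so $y_i^*\le s_k/N$ by (3.9).

Every $y$ feasible for $V(x_1,s)$ satisfies $\sum_iy_i\ge2ks_k/N$. Thus $y_i\ge y_i^*+s_k/N$ for some $i$. On $[y_i^*,s_k]$, formula (3.8) gives $Q_i'(y)\ge y-y_i^*$, because $\lambda(s_i)\ge1$. Since $y_i^*+s_k/N\le s_k$, it follows that

$$V(x_1,s)-V(0,s)\ge\frac{s_k^2}{2N^2}\ge(\beta_k/2)^4.$$

The box has volume at least $(\beta_k/2)^k$. With $m:=4(k+4)N=8k(k+4)/x_1$, we conclude that

$$W_1(x_1)-W_1(0)\ge(\beta_k/2)^{k+4}\ge\beta_k^{2(k+4)}=\exp(-m/\beta_{k-1}).$$

As $\log m\le m/2$ and $2N\le m/2$, we have

$$m/\beta_i=\exp(\log m+2N/\beta_{i-1})\le\exp(m/\beta_{i-1}).$$

Therefore $m/\beta_{k-1}\le\exp_{k-1}(m)$, where $\exp_0$ is the identity. This proves the lower bound.

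In particular, $x_1=0$ is the only optimal first-stage decision. Optimality then forces $y=y^*$ almost surely and determines all remaining variables. This proves (i).

*The perturbations.* Let $\eta^\delta$ arise from $\xi$ by replacing $r$ with $(1-\delta)r$. It belongs to $P$, and its first-stage objective is $W_1(x_1)-\delta x_1$. Put $\bar x:=1/(1+\log_k(1/\delta))\le1/3$. By (3.7), $W_1(\bar x)-W_1(0)\le\delta\bar x/2$. Any minimizer $\tilde x_1$ of the perturbed objective thus satisfies

$$W_1(0)-\delta\tilde x_1\le W_1(\tilde x_1)-\delta\tilde x_1\le W_1(\bar x)-\delta\bar x\le W_1(0)-\delta\bar x/2.$$

Hence $\tilde x_1\ge\bar x/2\ge1/(3\log_k(1/\delta))$, which is (ii).

Finally, let $\eta\in P$, $\|\eta-\xi\|\le\delta$ and $\tilde x\in\psi(\eta)$. By (3.4) and (3.6), $W_1(\tilde x_1)-W_1(0)\le2L\delta$. For small $\delta$, the lower bound proved above gives $\tilde x_1\le8k(k+4)/\log_k(1/(2L\delta))$. This implies (iii). □

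The process $\eta^\delta$ generates the same filtration as $\xi$, so the effect does not come from a change of information. The numerical example in the introduction is the case $k=3$, $\delta=1/\exp_3(2)<10^{-700}$.

The slow rate also limits every statistical procedure.

**COROLLARY 3.3**

Consider the program of theorem 3.2. Let $\hat x_1$ be any estimator based on $N$ independent copies of the data process, and put $\delta:=\min\{1/(2N),1/\exp_k(2)\}$. For at least one of the two data processes $\xi$ and $\eta^\delta$, the distance from $\hat x_1$ to the first-stage solution set is at least $1/(6\log_k(1/\delta))$ with probability at least $1/4$. In particular, if $N\le\exp_k(2)/2$, this distance bound equals $1/12$.

*Proof*

We use the two-point method (cf. [19, chapter 2]). The laws of the two samples have total variation distance at most $N\delta\le1/2$. By theorem 3.2(i) and (ii), the two events on which $\hat x_1$ is closer than $1/(6\log_k(1/\delta))$ to the respective solution sets are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$. □

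*Remark 3.4*

Neither half of (A4) can be omitted from the three-stage Hölder estimate.

- Merge the last two stages of the example, using the data $\xi_3=(w,wv)$ and the identity $wz_i=w\sigma_i+wv$. The objective remains linear, but $G_3$ is not affine.
- Alternatively, delete the fourth stage and take $W_3$ as the objective. The data remain uniform, and the objective is convex, Lipschitz and semialgebraic, but not polyhedral.

Both three-stage programs have the same function $W_1$ as the example. Thus the threshold $T^*$ is exact in both cases of theorem 3.1.

Adding idle stages extends the lower bounds to every $T\ge4$. We do not prove a general upper rate for $T>T^*+1$. Steps 3 and 4 of the proof of theorem 3.1 work for any $T$, provided $W_2,\dots,W_T$ are definable in some o-minimal structure. For larger $T$, however, this requires integrating functions definable in $\mathbb R_{\rm an,exp}$, which (F5) does not cover.

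For feasible sets there is no such threshold. Proposition 2.2 gives a one-sided Hölder estimate for all $T$, without relatively complete recourse and without convexity. Bounded mixed-integer constraints are included.

**COROLLARY 3.5**

Let $T$ be arbitrary, let the $C_t$ be compact and semialgebraic, and let $f_0$ be Lipschitz on $C$. Suppose (A2) and $M(\xi)\ne\emptyset$. Then there are $c,\alpha>0$ such that every adapted integrable $\eta$ with $M(\eta)\ne\emptyset$ satisfies

$$\Delta(M(\eta),M(\xi))\le c\|\eta-\xi\|^\alpha,\qquad\varphi(\eta)\ge\varphi(\xi)-c\|\eta-\xi\|^\alpha.$$

*Proof*

Apply proposition 2.2 to the semialgebraic function

$$h(x,u):=\sum_{t=2}^T|A_tx_t-g_t(x^{t-1},G_t(u^t))|.$$

Here $Z=M(\xi)$. By (3.1), $E[h(x,\zeta)]\le c\|\eta-\xi\|$ for $x\in M(\eta)$. The first estimate now follows from (2.1), and the second from the Lipschitz property of $f_0$. □

The exponent in corollary 3.5 cannot always be $1$. Consider $x_1,x_2\in[0,1]$ with the constraint $x_2=\xi_2-x_1$ and $\xi_2$ uniform on $[0,1]$. Only $x_1=0$ is feasible. For $\eta_2:=\max\{\xi_2,\delta\}$, the decision $x_1=\delta$ becomes feasible, although $\|\eta-\xi\|=\delta^2/2$.

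*Remark 3.6*

Theorem 3.1 gives rates for discrete approximations of the kind discussed in [7, remark 3.5]. Partition each $U_t$ into finitely many Borel cells of diameter at most $\kappa$. Let $\hat\zeta_t$ be a fixed representative of the cell containing $\zeta_t$, and put $\eta_t:=G_t(\hat\zeta^t)$. Then $\eta\in P$.

For $x\in M(\eta)$, independence gives $E[x_t\mid\hat\zeta^T]=E[x_t\mid\hat\zeta^t]$. These conditional expectations form a feasible decision process on the finite scenario tree generated by $\hat\zeta$, and by Jensen's inequality its cost is at most $f(x)$. Every optimal solution on the tree therefore belongs to $\psi(\eta)$.

If the $G_t$ are Lipschitz, then $\|\eta-\xi\|=O(\kappa)$. Under (A1)–(A3), all optimal tree solutions then approach $\psi(\xi)$ in norm, at the rate $O(\kappa^\alpha)$ for $T\le T^*$ and at the rate $O(1/\log_k(1/\kappa))$ for $T=T^*+1$.
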